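# Counting and sampling the solutions of a knapsack equation in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a_1,\dots,a_n$ be integers between $1$ and $b$. We give a randomized algorithm that approximates the number of Boolean solutions of $\langle a,x\rangle=b$ with relative error $\varepsilon$ in $(n+b)\log^{O(1)}((n+b)/\varepsilon)$ *bit* operations. If a solution exists, the same time suffices to sample one within total variation distance $\varepsilon$ of uniform. Both results also hold for non-negative integer solutions, and they need no further assumption on the weights. Near-linear bounds were previously known for feasibility and for counting modulo a prime. We also show that one coefficient of a product of $n$ polynomials of degree at most $d$, with non-negative $L$-bit integer coefficients, can be approximated with relative error $\varepsilon$ by a randomized algorithm in $ndL\log^{O(1)}(ndL/\varepsilon)$ bit operations.

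**Keywords:** knapsack problem, Subset Sum, approximate counting, random sampling, Fast Fourier Transform, bit complexity.

## 1 Introduction

**Motivation.** The number $Z$ of Boolean solutions of $\langle a,x\rangle=b$ is the coefficient of $t^b$ in

$$f(t)=\prod_{i=1}^n(1+t^{a_i}).$$

Nesterov [16] calls it the integer volume of the knapsack polytope. He showed that Fast Fourier Transform (FFT), applied along a product tree, finds it in $O(\|a\|_1\ln\|a\|_1\ln n)$ arithmetic operations. This saves a factor of about $n$ over Dynamic Programming.

However, these operations involve numbers of up to $n$ bits, and FFT does not preserve relative accuracy when the numbers are rounded. Dynamic Programming only adds non-negative numbers. It can therefore run in floating point, and it approximates $Z$ in $\tilde O(nb)$ bit operations. So the factor $n$ is lost again in finite precision. In this paper we recover it.

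Several neighboring problems are known to have fast algorithms. Bringmann [3] decides whether $Z>0$ in time $\tilde O(n+b)$, and Chan [5] does so deterministically. Feasibility can even be decided in time almost linear in $n+\|a\|_\infty$ [7, 13]. Jin and Wu [15] compute $Z$ modulo a small prime exceeding $b$ in time $\tilde O(n+b)$. Recovering $Z$ from such residues again costs $\tilde O(nb)$ in the worst case.

For the *inequality* $\langle a,x\rangle\le b$, the approximation scheme of Dyer [9] was accelerated by Feng and Jin [10], who discuss the same precision obstacle. Schemes that are near-linear in $n$ are now available [6, 14]. They use exponential tilting, that is, a substitution $t\to\lambda t$ after which the required quantity is no longer exponentially small.

For an equation such a substitution need not exist. Let $b=n$ be odd, and take $n-1$ items of weight $2$ and one item of weight $b$. Then $Z=1$, while the coefficients of $t^{b-1}$ and $t^{b+1}$ are both $2^{\Omega(n)}$. For every $\lambda>0$, one of them exceeds the required coefficient exponentially. This obstruction is easy to see, but a general algorithm has to handle all arithmetic obstructions, including those created by progressions of higher rank (see [13]).

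Our main result is as follows.

> *For arbitrary integer weights $1\le a_i\le b$, a randomized algorithm approximates $Z$ with relative error $\varepsilon$, and samples an almost uniform solution if there is one, in*
> $$(n+b)\,\log^{O(1)}\frac{n+b}{\varepsilon}$$
> *bit operations.*

To our knowledge, no bound near-linear in $n+b$ was known even for approximation within a factor of two. The exponent of $b$ is optimal under the randomized Strong Exponential Time Hypothesis, which excludes time $b^{1-\delta}2^{o(n)}$ already for deciding whether $Z>0$ [1]. The exponent of our logarithmic factor is large, and we do not try to reduce it.

The algorithm rests on two observations. Put $V=\log_2Z$, split the items at random into two halves, and consider a typical solution.

1. Each half can realize its share of $b$ in $2^{V/2\pm\tilde O(\sqrt V)}$ ways. Hence the convolution of the two halves needs only $\tilde O(\sqrt V)$ bits per entry.
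2. Since there are $2^V$ solutions, the share of one half is almost uniform modulo a suitable integer $q$, equal to $\sqrt V$ up to logarithmic factors. Hence it is enough to keep one residue class of shares and to multiply the result by $q$.

The arrays become shorter by essentially the same factor by which their entries become longer. We use this cancellation at every node of the product tree.

Several ingredients have predecessors. Random splitting according to the size of the items is due to Bringmann [3]. Windows of square-root width for both weight and profit were used for optimization in [4]; here the logarithm of a count replaces the profit. Modular constraints on partial sums underlie the representation technique of Howgrave-Graham and Joux [12]. Lemma 1 is a pointwise form of the chain-rule proof of Shearer's inequality [8], and Lemma 4 is a Fourier estimate in the manner of Halász [11].

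**Contents.** In Section 2 we show that the logarithms of the coefficients are almost additive along a typical solution. Section 3 analyzes a product tree with rounded and thinned arrays. In Section 4 we prove the main result. Section 5 treats products of general non-negative polynomials and the characteristic functions of [16]; there the bound involves $n$ times the largest degree. The FFT subroutines are collected in the Appendix. Our algorithms approximate one coefficient of the product, not all of them at once.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $(z)_+=\max\{z,0\}$. The distance between two distributions is the total variation distance.

Each problem has an accuracy $\varepsilon\in(0,\frac12)$ and a size $N\ge\max\{n,b+1,2\}$. We put

$$\Lambda=\lceil c_0\log(N/\varepsilon)\rceil,$$

where $c_0$ is a sufficiently large absolute constant. In particular, $\Lambda$ exceeds any absolute constant that we need. The notation $\tilde O(\cdot)$ hides powers of $\Lambda$. A quantity is *negligible* if it is at most $(N\Lambda)^{O(1)}2^{-\Lambda}$, with an exponent independent of $c_0$. Each negligible quantity below is then at most $2^{-\Lambda/2}$.

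We count bit operations on a random access machine. All our random choices have rational probabilities. They can be simulated by fair bits with negligible total error, so we treat them as exact.

## 2 Almost additivity of the coefficients

Consider polynomials $p_i(t)=\sum_k w_i(k)t^k$, $i\in[n]$, with integer coefficients in $[0,2^L]$. For the knapsack equation, $p_i(t)=1+t^{a_i}$ and $L=0$.

For $S\subseteq[n]$, let $Z_S(s)$ be the coefficient of $t^s$ in $\prod_{i\in S}p_i$. Put $Z=Z_{[n]}(b)$. In the analysis we assume $Z>0$ and write $V=\log Z$. If $Z=0$, all the estimates constructed below are equal to zero.

For $y\in\mathbb Z_+^n$ put $w(y)=\prod_iw_i(y_i)$ and $y(S)=\sum_{i\in S}y_i$. Define the distribution

$$\mu(y)=w(y)/Z\quad\text{on}\quad\Omega=\{y:\ y([n])=b,\ w(y)>0\}.$$

For the knapsack equation, $y_i=a_ix_i$ and $\mu$ is uniform on the solutions.

We need the following functions of $y\in\Omega$:

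$$\Psi(S)=\log Z_S(y(S)),\qquad \varphi_i=\Psi([i])-\Psi([i-1]),\qquad \Phi(S)=\sum_{i\in S}\varphi_i .$$

Note that $\Phi([n])=V$. Although the increments $\varphi_i$ are defined by one fixed order, they describe $\Psi$ on any given subset.

**Lemma 1** *We have $\varphi_i\ge0$. Moreover, for every fixed $i$ and $S$,*

$$\mu\{\varphi_i>L+\Lambda\}\le N2^{-\Lambda},\qquad \mu\{|\Psi(S)-\Phi(S)|>\Lambda\}\le2N2^{-\Lambda}.$$

**Proof:**
For $y\in\{0,\dots,b\}^n$ put $s_i=b-\sum_{j>i}y_j$ and

$$\kappa_i(y)=\frac{w_i(y_i)\,Z_{[i-1]}(s_i-y_i)}{Z_{[i]}(s_i)},$$

with $\kappa_i=0$ if the denominator vanishes. This function depends only on $y_i,\dots,y_n$, and its sum over $y_i$ is at most one. On $\Omega$ it is the conditional probability of $y_i$ given $y_{i+1},\dots,y_n$, and

$$\kappa_i=w_i(y_i)2^{-\varphi_i},\qquad \mu(y)=\prod_i\kappa_i(y).$$

Since $\kappa_i\le1\le w_i(y_i)$, we get $\varphi_i\ge0$. If $\varphi_i>L+\Lambda$, then $\kappa_i<2^{-\Lambda}$. As $y_i$ takes at most $N$ values, the first bound follows.

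Further,

$$\mathbb E_\mu 2^{\Phi(S)-\Psi(S)}=\sum_{y\in\Omega}\frac{\prod_{i\in S}w_i(y_i)}{Z_S(y(S))}\prod_{i\notin S}\kappa_i(y).$$

Extend this sum to all $y\in\{0,\dots,b\}^n$ with $y(S)\le b$ and $Z_S(y(S))>0$. Sum out the variables $y_i$, $i\notin S$, in increasing order of $i$. At its turn, $y_i$ occurs only in $\kappa_i$, so it contributes a factor at most one. In the remaining sum, each value of $y(S)$ contributes exactly one. Hence the expectation is at most $N$, and by Markov's inequality

$$\mu\{\Phi(S)-\Psi(S)>\Lambda\}\le N2^{-\Lambda}.$$

The same holds for the complement $\bar S$. Finally, $Z_S(s)Z_{\bar S}(b-s)\le Z$ gives $\Psi(S)+\Psi(\bar S)\le V=\Phi(S)+\Phi(\bar S)$. Therefore $\Psi(S)-\Phi(S)\le\Phi(\bar S)-\Psi(\bar S)$, which bounds the other tail. □

We use Bernstein's inequality [2] in the following form. Let $X$ be a sum of independent variables with values in $[0,M]$, and let $m=\mathbb EX$. Then, with probability at least $1-2e^{-\Lambda}$,

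$$|X-m|\le\sqrt{2\Lambda Mm}+\tfrac13\Lambda M. \tag{2.1}$$

**Corollary 1** *Let $y\sim\mu$. Let $S$ contain each $i$ with probability $\sigma_i$, independently of the other indices and of $y$. Put $m=\sum_i\sigma_i\varphi_i$ and $M=L+\Lambda$. Then, except with negligible probability,*

$$|\Psi(S)-m|\le\sqrt{2\Lambda Mm}+\Lambda M. \tag{2.2}$$

*For $L=0$, this implies*

$$\tfrac12m-2\Lambda^2\le\Psi(S)\le2m+2\Lambda^2. \tag{2.3}$$

**Proof:**
For fixed $y$ with all $\varphi_i\le M$, apply (2.1) to $\Phi(S)$. For fixed $S$, apply Lemma 1. This gives (2.2). For (2.3), use $\Lambda\sqrt{2m}\le\frac12m+\Lambda^2$. □

## 3 Rounded and thinned product trees

Consider the complete binary tree of depth $H$. Its nodes are the binary words $v$ of length $\ell\le H$. The root is the empty word $\emptyset$, and the children of $v$ are $v0$ and $v1$. In any formula involving a node $v$, the letter $\ell$ denotes its depth.

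Distribute the factors among the leaves. Let $S_v$ be the set of factors below $v$, and put $Z_v=Z_{S_v}$. The scheme has the following parameters:

- an integer $U$, which is a guess for $V$;
- radii $\rho_0\ge\dots\ge\rho_H\ge\Lambda$;
- an integer interval $W_v\subseteq[0,b]$ for each node;
- moduli $q_0,\dots,q_{H-1}$, where $q_{\ell+1}$ divides $q_\ell$;
- a condition $\mathcal E$ on the variables $y_i$ of the leftmost leaf $0^H$.

For $v=0^\ell$, let $Z_v^{\mathcal E}(s)$ be the sum of those terms of $Z_v(s)$ that satisfy $\mathcal E$. For all other nodes put $Z_v^{\mathcal E}=Z_v$. Then $Z_v^{\mathcal E}$ is the convolution of $Z_{v0}^{\mathcal E}$ and $Z_{v1}^{\mathcal E}$, and $Z^{\mathcal E}_\emptyset(b)=Z\mu(\mathcal E)$.

We call $s$ *regular at $v$* if

$$s\in W_v\quad\text{and}\quad|\log Z_v(s)-V/2^\ell|\le4\rho_\ell .$$

At depth $\ell$ we round down, with saturation:

$$[z]_\ell=2^{\beta_\ell}\left\lfloor2^{-\beta_\ell}\min\{z,2^{\alpha_\ell}\}\right\rfloor,\qquad \alpha_\ell=\lceil U/2^\ell+5\rho_\ell\rceil,\quad \beta_\ell=\lfloor U/2^\ell-6\rho_\ell\rfloor .$$

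At each leaf we are given an array $C_v$ with $0\le C_v\le Z_v^{\mathcal E}$, such that $C_v(s)=Z_v^{\mathcal E}(s)$ for all regular $s$. At each internal node we choose an independent uniform residue $\gamma_v$ modulo $q_\ell$. Define

$$\begin{aligned}
A_v(s)&=[C_v(s)]_\ell\ \text{ for } s\in W_v,\qquad A_v(s)=0\ \text{ otherwise},\\
C_v(s)&=q_\ell\sum_{u\equiv\gamma_v\ (\mathrm{mod}\ q_\ell)}A_{v0}(s-u)A_{v1}(u)\quad\text{for internal } v.
\end{aligned} \tag{3.1}$$

The output is $A=A_\emptyset(b)$.

If $A>0$, we can also generate a vector $y$ by the following *descent*.

1. Start at the root with $s=b$.
2. At an internal node $v$ with sum $s$, choose $u$ in proportion to its term in $C_v(s)$. Pass $s-u$ to $v0$ and $u$ to $v1$.
3. At a leaf $v$ with sum $s$, choose $(y_i)_{i\in S_v}$ in proportion to its term in $Z_v^{\mathcal E}(s)$.

Let $\nu(y)$ be the probability of obtaining $y$. We put $\nu=0$ if $A=0$.

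**Lemma 2** *Given the rounded leaf arrays, the computation of $A$ and Step 2 of the descent take*

$$\tilde O\Big(\sum_{v\ \mathrm{internal}}\Big(1+\frac{|W_{v0}|+|W_{v1}|}{q_\ell}\Big)\rho_\ell\Big)$$

*bit operations, provided that $|U|$, $\rho_0$ and $q_0$ are at most $(N\Lambda)^{O(1)}$.*

**Proof:**
We claim that at an internal node, $A_v$ is needed only on one class $c$ modulo $q_\ell$. This is clear for the root. If it holds for $v$, then $A_{v1}$ and $A_{v0}$ are needed only on the classes $\gamma_v$ and $c-\gamma_v$ modulo $q_\ell$. Each of them lies in one class modulo $q_{\ell+1}$, which proves the claim.

After division by $2^{\beta_{\ell+1}}$, the entries of the children are integers of $O(\rho_\ell)$ bits. Hence $C_v$ on the class $c$ is one convolution of two arrays of lengths at most $1+|W_{v0}|/q_\ell$ and $1+|W_{v1}|/q_\ell$. Lemma 7 bounds its cost. Rounding needs only shifts by $|2\beta_{\ell+1}-\beta_\ell|=O(\rho_\ell)$ places. The descent makes one pass over the same arrays. □

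Let us now measure the effect of thinning. For internal $v$, consider the distribution of $y(S_{v1})\bmod q_\ell$ under $\mu$, conditioned on $\mathcal E$ and on $y(S_v)=s$. Let $\delta_v(s)$ be its distance from the uniform distribution. Put

$$\mu_v(s)=\mu\{\mathcal E,\ y(S_v)=s\},\qquad \delta_v=\sum_s\mu_v(s)\delta_v(s).$$

For leaves put $\delta_v=0$. Finally, let $\tau_v$ be the $\mu$-probability that $y(S_v)$ is not regular at $v$.

**Lemma 3** *Fix the sets $S_v$ and the parameters, and take expectations over the residues $\gamma_v$.*

*(a) For every $y\in\Omega$ we have $\mathbb E[A\,\nu(y)]\le w(y)\mathbf 1_{\mathcal E}(y)$. In particular, $\mathbb EA\le Z\mu(\mathcal E)$.*

*(b) If $U'\le V$ and $|U-U'|\le\Lambda$, then*

$$\mathbb E\big(\mu(\mathcal E)-2^{-U'}A\big)_+\le\sum_v\big(2^{-\Lambda}+\tau_v+\delta_v\big).$$

**Proof:**
(a) Multiply the probabilities of all choices in the descent. Since $A_v\le C_v$ everywhere and $C_v\le Z_v^{\mathcal E}$ at the leaves, the product telescopes to

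$$A\,\nu(y)\le w(y)\mathbf 1_{\mathcal E}(y)\prod_{v\ \mathrm{internal}}q_\ell\,\mathbf 1\{y(S_{v1})\equiv\gamma_v\ (\mathrm{mod}\ q_\ell)\}.$$

The factors of the last product are independent and have mean one. Summation over $y$ gives the bound for $\mathbb EA$.

(b) We may assume $\mu(\mathcal E)>0$. Put $\theta_\ell=2^{(U'-V)/2^\ell}$, so that $\theta_\ell=\theta_{\ell+1}^2\le1$. For $Z_v^{\mathcal E}(s)>0$, define the relative loss

$$\eta_v(s)=\Big(1-\frac{A_v(s)}{\theta_\ell Z_v^{\mathcal E}(s)}\Big)_+\in[0,1].$$

Let $s$ be regular at $v$. Then $\log(\theta_\ell Z_v(s))$ is within $4\rho_\ell$ of $U'/2^\ell$, and hence within $5\rho_\ell$ of $U/2^\ell$. Therefore

$$\theta_\ell Z_v^{\mathcal E}(s)\le2^{\alpha_\ell},\qquad 2^{\beta_\ell}\le2^{-\Lambda}\theta_\ell Z_v(s).$$

It follows that

$$\eta_v(s)\le2^{-\Lambda}\frac{Z_v(s)}{Z_v^{\mathcal E}(s)}+\Big(1-\frac{C_v(s)}{\theta_\ell Z_v^{\mathcal E}(s)}\Big)_+. \tag{3.2}$$

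At a leaf the last term vanishes. At an internal node, put

$$\lambda(u)=Z_{v0}^{\mathcal E}(s-u)Z_{v1}^{\mathcal E}(u)/Z_v^{\mathcal E}(s).$$

This is the distribution of $y(S_{v1})$ given $\mathcal E$ and $y(S_v)=s$. Using $(1-\eta)(1-\eta')\ge1-\eta-\eta'$ in (3.1), we bound the last term of (3.2) by

$$\Big(1-q_\ell\sum_{u\equiv\gamma_v}\lambda(u)\Big)_++q_\ell\sum_{u\equiv\gamma_v}\lambda(u)\big(\eta_{v0}(s-u)+\eta_{v1}(u)\big).$$

The first summand has mean $\delta_v(s)$. The arrays of the children, defined for all arguments by (3.1), do not depend on $\gamma_v$. So the second summand has mean $\sum_u\lambda(u)\,\mathbb E[\eta_{v0}(s-u)+\eta_{v1}(u)]$.

Put $\bar\eta_v=\sum_s\mu_v(s)\,\mathbb E\eta_v(s)$. Note that $\mu_v(s)Z_v(s)/Z_v^{\mathcal E}(s)\le\mu\{y(S_v)=s\}$. Using $\eta_v\le1$ for irregular $s$, we obtain

$$\bar\eta_v\le2^{-\Lambda}+\tau_v+\delta_v+\bar\eta_{v0}+\bar\eta_{v1},$$

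without the last two terms at a leaf. It remains to sum over the tree and to observe that $\bar\eta_\emptyset=\mathbb E(\mu(\mathcal E)-2^{-U'}A)_+$. □

## 4 Approximating the volume of knapsack polytopes

In this section $p_i(t)=1+t^{a_i}$ with $1\le a_i\le b$, and $N=n+b$. We start with the estimate that justifies thinning.

**Lemma 4** *Let $R$ be a set of items whose weights are coprime to $q$. Let $x$ be uniform on a family $\mathcal F\subseteq\{0,1\}^R$ with $\log|\mathcal F|\ge3q^2\Lambda^2$. For $R'\subseteq R$, let $\delta(R')$ be the distance of $\sum_{i\in R'}a_ix_i\bmod q$ from the uniform distribution. Then the average of $\delta(R')$ over all $R'\subseteq R$ is at most $q2^{-\Lambda}$.*

**Proof:**
We may assume $q\ge2$. Let $\omega=\exp(2\pi\sqrt{-1}/q)$, and for $0<k<q$ put

$$\chi_k=\mathbb E_x\,\omega^{k\sum_{i\in R'}a_ix_i}.$$

Let $x'$ be an independent copy of $x$, and let $h$ be the Hamming distance between $x$ and $x'$. Since $ka_i\not\equiv0\pmod q$,

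$$\mathbb E_{R'}|\chi_k|^2=\mathbb E_{x,x'}\prod_{i\in R}\frac{1+\omega^{ka_i(x_i-x_i')}}2\le\mathbb E_{x,x'}\cos(\pi/q)^h\le\mathbb E_{x,x'}e^{-\pi^2h/(2q^2)}.$$

A Hamming ball of radius $q^2\Lambda$ contains at most $(n+1)^{q^2\Lambda}\le2^{q^2\Lambda^2}$ points. Hence $h\le q^2\Lambda$ has probability at most $2^{-2\Lambda}$, and $\mathbb E_{R'}|\chi_k|^2\le2\cdot2^{-2\Lambda}$. By Fourier inversion, $\delta(R')\le\frac12\sum_k|\chi_k|$, and the statement follows. □

No single small modulus need be coprime to the relevant weights, and the right choice may depend on the solution. We therefore partition the solutions by a test on a small sample of the items, and use a separate prime for each part.

Let $r_1,\dots,r_K$ be the first $K=\lfloor\log b\rfloor+1\le\Lambda$ primes. No weight is divisible by all of them. Let $D_j$ be the set of items $i$ for which $r_j$ is the smallest prime not dividing $a_i$. Let $P$ be the product of the first $14\Lambda^5$ primes exceeding $b$, so that $\log P\ge14\Lambda^5$.

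For an integer guess $U$ with $\Lambda^5\le U\le n$, put

$$H=\lfloor\log(U/\Lambda^5)\rfloor,\qquad T=U/2^H\in[\Lambda^5,2\Lambda^5),\qquad \rho_\ell=T\,2^{(H-\ell)/2}.$$

Let $z(v)$ be the position of the last $1$ in the word $v$, with $z(v)=0$ if there is none. Define

$$W_v=\big[0,\ \min\{b,\ \Lambda b\,2^{-z(v)}\}\big],\qquad h_i=\min\{H,\lfloor\log(b/a_i)\rfloor\}.$$

The estimate $\tilde Z(U)$ is computed as follows.

**Scheme (4.1)**

1. Mark each item independently with probability $2^{-H}$. Send the marked items to the leaf $0^H$. Send every other item $i$ to the leaf given by $h_i$ independent random bits followed by zeros.
2. Let $G_j$ be the set of marked items of $D_j$. Call $j$ *rich* for $y$ if $\big(Z_{G_j}(y(G_j))\bmod P\big)\ge2^{\Lambda^3}$. Let $\mathcal E_j$ be the condition that $j$ is the smallest rich index.
3. For each $j$, run (3.1) with $\mathcal E=\mathcal E_j$. Take for $q_\ell$ the largest power of $r_j$ (possibly $1$) with $q_\ell^2\le2^{H-\ell}$. At the leaves take $C_v=Z_v^{\mathcal E_j}\bmod P$. Call the output $A^{(j)}$.
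4. Return $\tilde Z(U)=\sum_jA^{(j)}$.

**Lemma 5** *Scheme (4.1) takes $\tilde O(n+b)$ bit operations, and $\mathbb E\tilde Z(U)\le Z$.*

**Proof:**
The sum of $2^{-z(v)}$ over the nodes of depth $\ell$ is $1+\ell/2$. Hence the total length of the windows at each depth is $\tilde O(n+b)$. By Lemma 8, all leaf arrays are computed in time $\tilde O(n+b)$.

Further, $\rho_\ell/q_\ell\le Tr_j=\Lambda^{O(1)}$ and $2^\ell\rho_\ell\le U\le n$. So Lemma 2 gives the bound $\tilde O(n+b)$ for each $j$.

The conditions $\mathcal E_j$ are disjoint. Hence $\mathbb E\tilde Z(U)\le Z$ follows from Lemma 3(a), whose proof uses only $0\le C_v\le Z_v^{\mathcal E}$ at the leaves. □

**Lemma 6** *Let $V/3\le U\le V+\Lambda$, and put $U'=\min\{V,U+\Lambda\}$. Then $\mathbb E\big(1-2^{-U'}\tilde Z(U)\big)_+$ is negligible.*

**Proof:**
We have $V/2^H\le3T$. So a regular $s$ at a leaf satisfies $\log Z_v(s)\le7T<\log P$, and the leaf arrays are exact at regular points. Also, $|U-U'|\le\Lambda$. Lemma 3(b) now gives

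$$\mathbb E\big(1-2^{-U'}\tilde Z(U)\big)_+\le\mathbb E\Big[1-\sum_j\mu(\mathcal E_j)\Big]+\sum_j\sum_v\mathbb E\big[2^{-\Lambda}+\tau_v+\delta_v^{(j)}\big], \tag{4.2}$$

where $\delta_v^{(j)}$ refers to the $j$th run. The expectations on the right are over Step 1 of the scheme. We show that every term is negligible.

Draw $y\sim\mu$ independently of Step 1. All inequalities below that rely on Section 2 hold except with negligible probability.

*1. Heavy items.* For $\ell\le H$, let $I_\ell=\{i:\ h_i<\ell\}$. These items have $a_i>b/2^\ell$. Thus a subset of weight at most $b$ contains fewer than $2^\ell$ of them, and $\Psi(I_\ell)\le2^\ell\log(n+1)$. By Lemma 1,

$$\Phi(I_\ell)\le2^{\ell+1}\Lambda. \tag{4.3}$$

*2. Regularity.* Fix $v$ and put $z=z(v)$. If $z=0$, then $y(S_v)\in W_v$ trivially. Otherwise $S_v$ contains only items with $h_i\ge z$, each with probability at most $2^{-z}$. So $y(S_v)$ has mean at most $b2^{-z}$, and its summands are at most $b2^{-z}$. By (2.1), $y(S_v)\in W_v$.

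Let $\sigma_i=\Pr\{i\in S_v\}$ and $m=\sum_i\sigma_i\varphi_i$. Without marking, $\sigma_i$ would equal $2^{-\ell}$ for $h_i\ge\ell$, and would be at most $2^{-h_i}$ for $h_i<\ell$. Marking changes each $\sigma_i$ by at most $2^{-H}$. Therefore

$$-2^{-H}V-2^{-\ell}\Phi(I_\ell)\ \le\ m-2^{-\ell}V\ \le\ 2^{-H}V+\sum_{k<\ell}2^{-k}\Phi(I_{k+1}).$$

By (4.3), $|m-V/2^\ell|\le3T+4\Lambda^2$. In particular, $m\le7U/2^\ell$. Now (2.2) yields

$$|\Psi(S_v)-V/2^\ell|\le3T+5\Lambda^2+\Lambda\sqrt{14U/2^\ell}\le4\rho_\ell,$$

because $\rho_\ell=\sqrt{T\cdot U/2^\ell}\ge T\ge\Lambda^5$. Thus $\mathbb E\tau_v$ is negligible.

*3. Rich indices.* Put $m_j=2^{-H}\Phi(D_j)\le3T$. By (2.3),

$$\tfrac12m_j-2\Lambda^2\le\Psi(G_j)\le2m_j+2\Lambda^2<\log P.$$

Hence $j$ is rich exactly when $\Psi(G_j)\ge\Lambda^3$. Since $\sum_jm_j=V/2^H\ge T-\Lambda$, some $m_j$ is at least $\Lambda^4-1$, and this $j$ is rich. So the first term on the right of (4.2) is negligible. Conversely,

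$$j\ \text{is rich}\quad\Longrightarrow\quad\Phi(D_j)\ge\tfrac13\,2^H\Lambda^3. \tag{4.4}$$

*4. Equidistribution.* Fix $j$ and an internal node $v$. Let $R$ be the set of unmarked items in $S_v\cap(D_j\setminus I_{\ell+1})$. Each item of $D_j\setminus I_{\ell+1}$ belongs to $R$ independently, with probability $(1-2^{-H})2^{-\ell}\ge2^{-\ell-1}$. By (2.3), (4.3) and (4.4), except with negligible probability the condition $\mathcal E_j$ implies

$$\Psi(R)\ge\tfrac1{12}2^{H-\ell}\Lambda^3-\Lambda-2\Lambda^2\ge3q_\ell^2\Lambda^2. \tag{4.5}$$

Now condition on the marks, on the first $\ell$ bits of all leaf addresses, and on all $y_i$ with $i\notin R$. These data determine $R$, the sums $y(R)$ and $y(S_v)$, and whether $\mathcal E_j$ holds. Given the data, the vector $(x_i)_{i\in R}$ is uniform on a family of $2^{\Psi(R)}$ vectors. The set $R'=R\cap S_{v1}$ is a uniformly random subset of $R$, independent of this vector, because $h_i>\ell$ for $i\in R$. The weights in $R$ are coprime to $q_\ell$.

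For any placement of the items consistent with the data, $y(S_{v1})$ differs from $y(R')$ by a constant. So, whenever (4.5) holds, Lemma 4 bounds the mean distance of $y(S_{v1})\bmod q_\ell$ from uniform by $q_\ell2^{-\Lambda}$.

The quantity $\delta_v^{(j)}$ is defined by a coarser conditioning on $y$. By convexity, this can only decrease the mean distance. Hence $\mathbb E\delta_v^{(j)}$ is at most $q_\ell2^{-\Lambda}$ plus the probability that $\mathcal E_j$ holds and (4.5) fails. This is negligible. □

It remains to find a good guess. We use bisection, with fresh randomness in every call of (4.1).

**Scheme (4.6)**

1. Set $U_-=\Lambda^5-1$ and $U_+=n+1$.
2. While $U_+-U_-\ge2$, take $U=\lceil(U_-+U_+)/2\rceil$. If $\tilde Z(U)\ge2^U$, set $U_-=U$. Otherwise set $U_+=U$.
3. If $U_-$ was never changed, return $Z\bmod P$. Otherwise return a new value of $\tilde Z(U_-)$.

**Theorem 1** *Let $a_1,\dots,a_n$ be integers in $[1,b]$, let $0<\varepsilon<\frac12$, and let $Z$ be the number of $x\in\{0,1\}^n$ with $\langle a,x\rangle=b$. In*

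$$(n+b)\log^{O(1)}\frac{n+b}{\varepsilon}$$

*bit operations, a randomized algorithm can*

*(a) compute $\tilde Z$ such that $|\tilde Z-Z|\le\varepsilon Z$ with probability at least $1-\varepsilon$;*

*(b) if $Z>0$, generate a vector whose distribution is within distance $\varepsilon$ of the uniform distribution on the solutions.*

**Proof:**
(a) Scheme (4.6) makes $O(\log N)$ calls of (4.1), so the time bound follows from Lemmas 5 and 8. If $Z=0$, it returns zero. Let $Z>0$.

Except with negligible probability, we always have $U_+>V-1$, and every new value of $U_-$ is at most $V+\Lambda$. Indeed, a guess $U>V+\Lambda$ passes the test with probability at most $2^{-\Lambda}$, by Lemma 5 and Markov's inequality. Further, $U_+>V-1$ implies $U\ge U_+/2>(V-1)/2$, so $V\le3U$. If $U\le V-1$, then Lemma 6 applies with $U'\ge U+1$, and the test fails with negligible probability.

Thus at the end $V<U_-+2$. If $U_-$ was never changed, then $Z<P$ and the answer is exact. Otherwise Lemma 6 applies to the last call with $U'=V$. Since $\mathbb E\tilde Z\le Z$,

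$$\mathbb E|\tilde Z-Z|\le2\,\mathbb E(Z-\tilde Z)_+\le2^{-\Lambda/2}Z.$$

Put $\xi=2^{-\Lambda/4}\le\varepsilon/10$. Then $|\tilde Z-Z|\le\xi Z$ except with probability $\xi$.

(b) If $U_-$ was never changed, use Lemma 9. Otherwise, after the last call, choose $j$ with probability $A^{(j)}/\tilde Z$ and perform the descent of the $j$th run. If $\tilde Z=0$ or a subroutine fails, return an arbitrary vector.

Suppose first that Step 3 of the descent is performed exactly. For every fixed placement of the items, Lemma 3(a) gives

$$\Pr\{\text{the output is } y,\ \tilde Z\ge(1-\xi)Z\}\le\frac{\sum_j\mathbf 1_{\mathcal E_j}(y)}{(1-\xi)Z}\le\frac{\mu(y)}{1-\xi}. \tag{4.7}$$

Since $\tilde Z<(1-\xi)Z$ has probability at most $\xi$, the output is within distance $2\xi$ of $\mu$.

By Lemma 9, Step 3 can be performed exactly, in total time $\tilde O(n+b)$, whenever the sums at all leaves are regular. By (4.7) and part 2 of the proof of Lemma 6, this fails with probability at most $2\xi$. Together with the failure probability of the bisection, the total error is less than $\varepsilon$. □

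**Corollary 2** *Theorem 1 remains true, with the same bound, for*

*(a) the vectors $x\in\mathbb Z_+^n$ with $\langle a,x\rangle=b$;*

*(b) the vectors $x\in\{0,1\}^n$ with $\langle a,x\rangle\in\mathcal T$, where $\mathcal T\subseteq\{0,\dots,b\}$ is any explicitly given set.*

**Proof:**
For (a), write each $x_i$ in binary. This replaces item $i$ by Boolean items of weights $2^ka_i\le b$.

For (b), double all weights, add an item of weight $4b+1-2s$ for each $s\in\mathcal T$, and take the right-hand side $4b+1$. A solution contains at least one new item by parity, and at most one by size.

Both constructions give bijections between the solution sets. □

## 5 General products and characteristic functions

With general coefficients, a large value of $Z$ may come from a single term, so Lemma 4 is not available. For factors of comparable degree, we can shorten the arrays by concentration of the partial sums instead, as in [4].

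**Theorem 2** *Let $p_1,\dots,p_n$ have degree at most $d$ and integer coefficients in $[0,2^L]$, where $d,L\ge1$. Let $Z$ be the coefficient of $t^b$ in their product, and let $0<\varepsilon<\frac12$. In*

$$ndL\,\log^{O(1)}\frac{ndL}{\varepsilon}$$

*bit operations, a randomized algorithm computes $\tilde Z\le Z$ such that $\tilde Z\ge(1-\varepsilon)Z$ with probability at least $1-\varepsilon$. If $Z>0$, it can also sample within distance $\varepsilon$ of $\mu$ in the same time.*

**Proof:**
We may assume $b\le nd$. Put $N=ndL+1$, $M=L+\Lambda$, $H=\lfloor\log n\rfloor$ and $n_\ell=n/2^\ell\ge1$. If $Z>0$, then $0\le V\le nM$.

Send the factors to independent uniform leaves. By (2.1), every leaf receives at most $\Lambda$ factors, except with negligible probability. If this fails, return the estimate zero. Otherwise compute the leaf products exactly, in total time $\tilde O(ndL)$. Run (3.1) with $\mathcal E$ always true and

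$$q_\ell=1,\qquad \rho_\ell=\Lambda M\sqrt{n_\ell},\qquad W_v=\{s\in[0,b]:\ |s-b/2^\ell|\le\Lambda d\sqrt{n_\ell}\}.$$

By Lemma 2, a node of depth $\ell$ costs $\tilde O(dLn_\ell)$. So the whole tree costs $\tilde O(ndL)$. There is no thinning, so $\delta_v=0$ and the output never exceeds $Z$.

For fixed $y$, the mean of $y(S_v)$ is $b/2^\ell\le dn_\ell$, and the mean of $\Phi(S_v)$ is $V/2^\ell\le Mn_\ell$. By (2.1) and (2.2), $\mathbb E\tau_v$ is negligible. Hence Lemma 3(b) gives the conclusion of Lemma 6 for every integer $U\in[0,V+\Lambda]$.

Run the bisection from $U_-=0$ and $U_+=nM+1$, and finish with a new call at $U_-$. The proof of Theorem 1 now applies. In the descent, the leaves are sampled exactly from their partial products. □

In probabilistic terms, Theorem 2 approximates a point probability of a sum of independent variables with values in $\{0,\dots,d\}$, whose distributions are given by $L$-bit integer weights. It also samples these variables conditioned on their sum. The probability may be exponentially small, and no aperiodicity is assumed.

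Consider finally the characteristic function of a bounded knapsack polytope,

$$g(c)=\sum\big\{e^{\langle c,x\rangle}:\ x\in\mathbb Z^n,\ 0\le x\le u,\ \langle a,x\rangle=b\big\}.$$

By [16, Theorem 3], it is the coefficient of $t^b$ in $\prod_i\sum_{k=0}^{u_i}e^{kc_i}t^{ka_i}$.

**Corollary 3** *Let $a$ and $u$ have positive integer entries, and let $c$ be rational. Put $d=\max_ia_iu_i$ and $Q=1+\max_iu_i|c_i|$. After reading the input, one can approximate $g(c)$ with relative error $\varepsilon$, with probability at least $1-\varepsilon$, in $ndQ\log^{O(1)}(ndQ/\varepsilon)$ bit operations.*

**Proof:**
Multiply each factor by $2^\lambda$, where $\lambda=\lceil2Q+\log(8n/\varepsilon)\rceil$. Replace each non-zero coefficient by an integer within distance one of it. These integers have $O(\lambda)$ bits, and each is computed in time near-linear in $\lambda$. Each has relative error at most $\varepsilon/(8n)$, so the required coefficient of the product has relative error at most $\varepsilon/4$. Apply Theorem 2 with accuracy $\varepsilon/2$, and divide by $2^{n\lambda}$. □

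For $c=0$, this approximates the volume of any bounded knapsack polytope in time near-linear in $nd$. We do not know whether $nd$ can be replaced by the sum of the degrees in Theorem 2.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Trans. Algorithms*, 18 (2022).

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] K. Bringmann. A near-linear pseudopolynomial time algorithm for Subset Sum. *SODA* 2017.

[4] K. Bringmann, A. Dürr and A. Polak. Even faster Knapsack via rectangular monotone min-plus convolution and balancing. *ESA* 2024; arXiv:2404.05681.

[5] T.M. Chan. Derandomizing pseudopolynomial algorithms for Subset Sum. arXiv:2601.01390.

[6] L. Chen, B. Ma, Y. Mao and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067.

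[7] L. Chen, Y. Mao and G. Zhang. Subset Sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953.

[8] F.R.K. Chung, R.L. Graham, P. Frankl and J.B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43 (1986), 23–37.

[9] M. Dyer. Approximate counting by dynamic programming. *STOC* 2003.

[10] W. Feng and C. Jin. Approximately counting knapsack solutions in subquadratic time. *SODA* 2025; arXiv:2410.22267.

[11] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8 (1977), 197–211.

[12] N. Howgrave-Graham and A. Joux. New generic algorithms for hard knapsacks. *EUROCRYPT* 2010.

[13] C. Jin and X. Mao. Subset Sum in almost-linear time. arXiv:2610.20742.

[14] C. Jin, J. Park and B. Saha. A nearly linear-time FPRAS for counting knapsack. arXiv:2612.19605.

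[15] C. Jin and H. Wu. A simple near-linear pseudopolynomial time randomized algorithm for Subset Sum. *SOSA* 2019, 17:1–17:6.

[16] Yu. Nesterov. Fast Fourier Transform and its applications to integer knapsack problems. CORE Discussion Paper, 2004.

[17] A. Schönhage and V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 7 (1971), 281–292.

## 6 Appendix: Bit complexity of the subroutines

### 6.1 Convolution of integer arrays

**Lemma 7** *Two arrays of at most $k$ non-negative integers of $\rho$ bits can be convolved exactly in $k\rho\log^{O(1)}(2k\rho)$ bit operations.*

**Proof:**
Pack each array into one integer, using $2\rho+\lceil\log k\rceil+1$ bits per entry. Multiply the two integers by FFT [17]. No carries pass between the fields of the product. □

### 6.2 Residues of the generating function

We use the notation of Section 4. The prime factors of $P$ are of size $\tilde O(b)$, and a sieve finds them once in time $\tilde O(b)$. The first statement below is the algorithm of Jin and Wu [15], combined with Chinese remaindering.

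**Lemma 8** *For a set $R$ of items and $X\le b$, the values $Z_R(0),\dots,Z_R(X)$ modulo $P$ can be computed in $\tilde O(|R|+X+1)$ bit operations. For the leaf $v=0^H$, all arrays $Z_v^{\mathcal E_j}\bmod P$ on $[0,b]$ can be computed in $\tilde O(n+b)$ bit operations.*

**Proof:**
Let $m_a$ be the number of items of weight $a$ in $R$. Then

$$\prod_{i\in R}(1+t^{a_i})\equiv\exp\Big(\sum_{a\le X}m_a\sum_{k\le X/a}\frac{(-1)^{k-1}}k\,t^{ka}\Big)\pmod{t^{X+1}}.$$

The inner sum has $O(X\log(X+2))$ terms. All denominators are invertible modulo any prime exceeding $b$. Modulo such a prime, the truncated exponential is computed deterministically by FFT in time $\tilde O(X+1)$ [15]. Do this for each of the $\Lambda^{O(1)}$ prime factors of $P$, and combine the residues.

For the leaf $v=0^H$, compute in this way the polynomials of $G_1,\dots,G_K$ and the polynomial of the unmarked items of $S_v$. In the polynomials of $G_1,\dots,G_{j-1}$, delete the terms whose residue is at least $2^{\Lambda^3}$. In the polynomial of $G_j$, delete the terms whose residue is smaller than $2^{\Lambda^3}$. The product of the resulting $K+1$ polynomials, modulo $P$ and $t^{b+1}$, is the required array. □

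### 6.3 Sampling when there are few solutions

**Lemma 9** *If $s\le b$ and $0<Z_R(s)<P$, a uniform subset of $R$ of weight $s$ can be generated in $\tilde O(|R|+s+1)$ bit operations. If $v=0^H$ and $0<Z_v^{\mathcal E_j}(s)<P$, a uniform subset of $S_v$ of weight $s$ satisfying $\mathcal E_j$ can be generated in $\tilde O(n+b)$ bit operations.*

**Proof:**
Split $R$ into halves $R'$ and $R''$. The products $Z_{R'}(u)Z_{R''}(s-u)$ are non-negative, and their sum is less than $P$. Hence each equals its residue modulo $P$, which is available from Lemma 8. Choose $u$ in proportion to these products, and continue with $(R',u)$ and $(R'',s-u)$. Both subproblems satisfy the hypothesis. There are $O(\log N)$ levels of recursion. On each level the sizes sum to at most $|R|$, and the targets sum to at most $s$.

For the second statement, first divide $s$ among the $K+1$ factors from the proof of Lemma 8, splitting off one factor at a time by the same rule. The condition $\mathcal E_j$ depends only on the resulting sums. It remains to apply the first statement to each factor. □
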